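# POWER-ORDER ESTIMATION OF THE DIMENSION OF SRB MEASURES WITH EXPONENTIAL TOWERS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. An estimator is constructed for the Hausdorff dimension and the β-statentropy of a measure. It uses only the mutual distances between $n$ observed points. Its accuracy is proved to be $\mathcal O(n^{-c})$, for the dimension and for all sufficiently small $|\beta|$, when the measure is an SRB measure of a $C^2$ plane diffeomorphism or three-dimensional flow admitting a Young tower with exponential tail. No scaling hypothesis is imposed.

The result covers the Hénon maps with Benedicks–Carleson parameters and the classical Lorenz equations, both for independent points and for a single typical trajectory. The exponent $c$ depends on the system and is not explicit.

## INTRODUCTION

Suppose that $n$ points distributed according to an unknown measure $\mu$ are observed, and that the dimension of $\mu$ is to be recovered from the distances between them. Since the work of Grassberger and Procaccia [GP83], the Hénon and Lorenz attractors have been the standard test cases for this problem.

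Timofeev [Tim06] sought estimators whose error is a negative power of $n$ rather than of $\ln n$. He introduced the β-statentropy, a family of invariants that includes the dimension, and obtained power accuracy under a hypothesis on the scaling of $\mu$ with a power remainder (condition (1.20) there). Such a hypothesis excludes the logarithmic oscillations that occur even for the Cantor measure. We know of no verification of it for the Hénon or Lorenz attractor.

Here power accuracy is deduced from the dynamics. We treat Sinai–Ruelle–Bowen (SRB) measures of plane diffeomorphisms and three-dimensional flows that have a tower with exponential tail. Uniform hyperbolicity is not assumed, so the attractor may contain tangencies or an equilibrium. In particular, the dimension of the SRB measure of a Benedicks–Carleson Hénon map, and of the classical Lorenz flow, is recovered from one typical trajectory with error $\mathcal O(n^{-c})$. The estimator uses neither the equations nor the order of the observations, and the points may be observed through an unknown $C^2$ embedding.

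The proof has two main ingredients:

- outside a set of centers of measure $r^c$, the measure $\mu$ at scale $r$ is invariant under translations along a hyperplane, up to a relative error $r^c$;
- this yields a meromorphic continuation of the Mellin transform of the generalized correlation integral near a single point, and our weights are chosen so that nothing more is needed.

The contents of the sections are the following.

- In §1 we describe the systems and the estimator, and state the theorems.
- In §2 we discuss earlier work.
- In §3 we collect the consequences of the tower structure.
- In §4 we study the local structure of the measure.
- In §5 we continue the Mellin transform.
- In §6 we prove the bounds for the accuracy.
- In §7 we check the hypotheses for the Hénon and Lorenz attractors.

## §1. Setting, the estimator, and the main results

Throughout, $C$ and $c$ are positive constants and $\theta$ is a constant in $(0,1)$. They may change from line to line. The symbols $\mathsf E$ and $\mathsf D$ stand for the mean and the variance.

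**1.1. The β-statentropy.** Let $\mu$ be a probability measure on a compact metric space $(\Omega,\rho)$ with open balls $B(x,r)$. Put
$$\nu(u,x)=\inf\{r:\mu(B(x,r))\ge u\},\qquad \chi(\beta,u)=\Big(\int\nu(u,x)^\beta\,d\mu(x)\Big)^{1/\beta},$$
with the geometric mean for $\beta=0$. The *β-statentropy* [Tim06] is
$$\eta(\beta)=\lim_{u\to0+}\frac{\ln u}{\ln\chi(\beta,u)},$$
provided that the limit exists.

**1.2. The class of systems.** We treat two cases together.

- *Maps:* $D=2$, and $f^t$, $t\in\mathbb Z$, are the iterates of a $C^2$ diffeomorphism of $\mathbb R^2$. In this case an integral $\int_a^b dt$ over time means the sum over $a\le t<b$.
- *Flows:* $D=3$, and $f^t$ is the flow of a $C^2$ vector field $X$ on $\mathbb R^3$.

Write $f=f^1$. Let $\mu$ be an ergodic invariant probability measure with compact support $\Omega$ and Lyapunov exponents $\lambda^u>0>\lambda^s$, together with $0$ for flows. We assume that $\mu$ is an *SRB measure*: its conditional measures on the (strong) unstable curves are absolutely continuous.

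Let $E^u(x)$ be the unstable line. Put $E(x)=E^u(x)$ for maps and $E(x)=E^u(x)\oplus\mathbb RX(x)$ for flows. This is a measurable invariant field of hyperplanes. Let
$$j_t(x)=\ln\big|\det Df^t(x)|_{E(x)}\big|.$$

Let $\Sigma$ be the space of two-sided sequences over a finite or countable alphabet, with shift $\sigma$. A possibly unbounded function $G$ on $\Sigma$ is *Hölder* if $|G(\omega)-G(\omega')|\le C\theta^k$ whenever $k\ge0$ and $\omega_i=\omega_i'$ for $|i|\le k$. A shift-invariant probability $m$ is *Gibbs* if $\ln m(\omega_0\mid\omega_1,\omega_2,\dots)$ has a finite Hölder version.

**Definition.** The system has an *exponential tower* if there are a Gibbs measure $m$, a map $\pi:\Sigma\to\Omega$, and a return time $R$ on $\Sigma$ with the following properties.

(T1) We have $\pi(\sigma\omega)=f^{R(\omega)}(\pi\omega)$ a.e., $\inf R>0$, and $\int e^{cR}dm<\infty$. For flows, also $\inf|X\circ\pi|>0$.

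(T2) With $\bar R=\int R\,dm$, every bounded Borel function $g$ satisfies
$$\int g\,d\mu=\frac1{\bar R}\int\!\!\int_0^{R(\omega)}g(f^t\pi\omega)\,dt\,dm(\omega).$$

(T3) The functions $\pi$ and $R$, and the values of $j_t(\pi\omega)$ and $\ln|\det Df^t(\pi\omega)|$ at $t=R(\omega)$, coincide a.e. with Hölder functions.

The towers of Young [Yo98] with exponential tail have these properties (see §7).

Finally, let $\Theta$ be any $C^2$ embedding of a neighborhood of $\Omega$ into $\mathbb R^N$, and put
$$\rho(x,y)=|\Theta(x)-\Theta(y)|.$$
When speaking of observations, we identify $\mu$ with its image under $\Theta$.

**1.3. The estimator.** For an integer $L\ge1$ and a probability measure $\mu'$ on $\mathbb R^N$, put
$$w_L(u)=\frac{u\,(\ln(1/u))^L}{L!},\qquad A_L(\beta,\mu')=\int\!\!\int_{e^{-2L}}^1w_L\big(\mu'(B(x,r))\big)\,r^{\beta-1}\,dr\,d\mu'(x).\tag{1.1}$$
Define
$$\eta_L(\beta,\mu')=\begin{cases}\dfrac{\beta A_{L+1}(\beta,\mu')}{A_L(\beta,\mu')-A_{L+1}(\beta,\mu')}&\text{if }\beta\ne0,\\[2ex] 1/A_L(0,\mu')&\text{if }\beta=0.\end{cases}\tag{1.2}$$
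A value outside $[1,4]$ is replaced by the nearest endpoint, and an undefined value by $1$.

Given points $y_1,\dots,y_n$ with empirical measure $\mu_n$, our estimator is
$$\hat\eta_n(\beta)=\eta_L(\beta,\mu_n),\qquad L=\lceil(\ln n)/50\rceil.\tag{1.3}$$

This is a nearest neighbor statistic. Let $\rho_i^{(k)}$ be the distance from $y_i$ to its $k$th nearest neighbor, truncated to $[e^{-2L},1]$, and let $\rho_i^{(0)}=e^{-2L}$. Then
$$A_L(\beta,\mu_n)=\sum_{k=1}^{n-1}w_L\Big(\frac kn\Big)\,\frac1n\sum_{i=1}^n\int_{\rho_i^{(k-1)}}^{\rho_i^{(k)}}r^{\beta-1}dr.$$
Thus the differences that [Tim06] uses for one fixed $k$ are averaged here over all $k$. The computation takes $\mathcal O(n^2\ln n)$ operations.

**1.4. Accuracy of the estimator.** Let $\mathsf W$ denote the Kantorovich distance of order one.

**Theorem 1.** *Let $\mu$ and $\rho$ be as in Subsection 1.2, and suppose that the system has an exponential tower. Then there is $\beta_0>0$ such that $\eta(\beta)$ exists for $|\beta|<\beta_0$, and*
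$$\eta(0)=\dim_H\mu=d,\qquad\text{where } d=D-1+\lambda^u/|\lambda^s|.$$
*For each such $\beta$ there are $C$ and $\theta<1$ such that*
$$|\eta_L(\beta,\mu')-\eta(\beta)|\le C\big(\theta^L+e^{2L}\,\mathsf W(\mu',\mu)^{1/2}\big)\tag{1.4}$$
*for all $L\ge1$ and all probability measures $\mu'$ on $\mathbb R^N$.*

The main assertion is (1.4). The expression for $d$ is the familiar one of Young [Yo82].

**Theorem 2.** *Under the assumptions of Theorem 1, let $\xi_1,\xi_2,\dots$ be a stationary sequence with marginal distribution $\mu$ such that*
$$\mathsf D\sum_{i=1}^ng(\xi_i)\le Cn\,(\|g\|_\infty+\operatorname{Lip}g)^2\tag{1.5}$$
*for all Lipschitz functions $g$. Let the observations satisfy*
$$\frac1n\sum_{i=1}^n|y_i-\Theta(\xi_i)|\le Cn^{-1/12}.$$
*Then for each $|\beta|<\beta_0$ there is $c>0$ such that*
$$\mathsf E\,[\hat\eta_n(\beta)-\eta(\beta)]^2=\mathcal O(n^{-c}),\qquad \hat\eta_n(\beta)-\eta(\beta)=\mathcal O(n^{-c})\quad\text{a.s.}$$

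**Theorem 3.** *Let $\mu$ be the SRB measure of one of the following systems:*

(a) *the Hénon map $(x,y)\mapsto(1-ax^2+y,\,bx)$, with $(a,b)$ in the positive measure set of Benedicks–Carleson parameters considered in* [BY00];

(b) *the Lorenz equations with parameters $10$, $28$, $8/3$.*

*Then Theorems 1 and 2 apply, both to independent points and to the trajectory $\xi_i=f^{ih}(\xi_0)$ of a point with distribution $\mu$. Here $h=1$ in case* (a), *and $h>0$ is any fixed sampling time in case* (b).

**Remark 1.** By (1.4), the almost sure bound passes to every trajectory that approaches a $\mu$-typical one exponentially fast.

**Remark 2.** We obtain no numerical values of $c$ and $\beta_0$, and the constants in (1.3) are not optimized. The Hénon parameters $(1.4,\,0.3)$ are not covered.

## §2. Earlier results

**2.1. Estimators of dimension.** Nearest neighbor moments were used to measure dimensions by Badii and Politi [BP85], who also pointed out the oscillations in the scaling laws [BP84]. Consistency results for dimension estimators can be found in [Ser96, CCP24], and a study of the sampling error in [Ke97].

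The closest earlier statement is Theorem 3 of [Tim06], which assumes independent points and scaling with a power remainder. Timofeev later computed the bias for Markov measures and found it to be discontinuous in the transition probabilities [Tim10].

**2.2. Nonuniformly hyperbolic systems.** For systems with exponential Young towers, Chazottes, Collet, and Schmitt [CCS05] bounded the variance of the correlation sum at a given radius. This leaves open the bias that comes from letting the radius tend to zero, which is the main subject below. Śpiewak [Sp26] studies the integer embedding dimension, with applications to the Hénon and Lorenz systems. We know of no published power rate for a distance-based estimator of the dimension of either SRB measure.

**2.3. Sources of the method.** The use of twisted transfer operators in renewal problems on fractals goes back to Lalley [La89]. The weights $w_L$ are those of the Post–Widder inversion formula [Wi41]. A covering argument showing that a small bad set is small inside most balls was used for towers by Chazottes and Collet [CC13]. The description of the unstable densities is taken from Ledrappier and Young [LY85].

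## §3. Properties of the tower

In §§3–6 the assumptions of Theorem 1 are in force.

Let $\mathcal V$ be the space of complex linear combinations of the additive cocycles $t$, $j_t$, and $\ln|\det Df^t|$. We identify $\varphi\in\mathcal V$ with its vector of coefficients and put $\bar\varphi=\int\varphi_1d\mu$. Each $\varphi$ has the form $\varphi_t=\int_0^t\dot\varphi\circ f^u\,du$, where $\dot\varphi$ is a Lipschitz function of $(x,E(x))$. In particular, $|\varphi_t|\le C|\varphi|t$.

The cocycle $j$ has mean $\lambda^u$. The cocycle
$$\tau^0_t=j_t-\ln|\det Df^t|$$
has mean $|\lambda^s|$, and $Df^t$ acts on $\mathbb R^D/E$ with norm $e^{-\tau_t^0}$.

**3.1. The transfer operator.** For $\varphi\in\mathcal V$, let $\Phi$ be the Hölder version of $\varphi_{R(\omega)}(\pi\omega)$. Let $\hat\omega$ be obtained from $\omega$ by putting a fixed letter in all negative positions, and set
$$W(\omega)=\sum_{k\ge0}\big(\Phi(\sigma^k\omega)-\Phi(\sigma^k\hat\omega)\big),\qquad\Phi^+=\Phi-W+W\circ\sigma.$$
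This is Sinai's reduction (see [Bo75]). The $k$th term is $\mathcal O(|\varphi|\theta^k)$, so $W$ is bounded. For sequences agreeing on $|i|\le n$, splitting the sum at $k=n/2$ shows that $W$ is Hölder. The function $\Phi^+$ is Hölder and depends only on the nonnegative coordinates. Write $\Phi_k^+=\sum_{i<k}\Phi^+\circ\sigma^i$.

Let $\mathcal B$ be the Banach algebra of bounded Hölder functions of the nonnegative coordinates, with a fixed $\theta$ sufficiently close to $1$. Define
$$\mathcal L_\varphi g(\omega)=\sum_a m(a\mid\omega)\,e^{-\Phi^+(a\omega)}g(a\omega).$$

**Lemma 1.** *There is a function $\Lambda(\varphi)=1-\bar R\bar\varphi+\mathcal O(|\varphi|^2)$, holomorphic near $0$ and real for real $\varphi$, such that for small $\varphi$*
$$\|\mathcal L_\varphi^{k+1}-\Lambda(\varphi)\mathcal L_\varphi^k\|\le C\theta^k,\qquad\|e^{-\Phi_k^+}\|_{L^3(m)}\le C\Lambda(3\operatorname{Re}\varphi)^{k/3}.\tag{3.1}$$

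*Proof.* Let $R_a$ be the infimum of $R$ on the cylinder $[a]$. The $a$th summand of $\mathcal L_\varphi$ is an entire function of $\varphi$ with operator norm at most $Cm([a])e^{C|\varphi|R_a}$. By (T1), $\mathcal L_\varphi$ is holomorphic near $0$.

The operator $\mathcal L_0$ is the transfer operator of a Gibbs–Markov map with full branches. Hence $1$ is a simple eigenvalue, and the rest of the spectrum lies in a smaller disk [AD01]. Perturbation theory gives
$$\mathcal L_\varphi^k=\Lambda(\varphi)^k\Pi_\varphi+\mathcal O(\theta^k)$$
with bounded projections $\Pi_\varphi$. The linear part of $\Lambda$ is $-\int\Phi^+dm$, which equals $-\bar R\bar\varphi$ by (T2). The second inequality follows from $\int|e^{-\Phi_k^+}|^3dm=\int\mathcal L^k_{3\operatorname{Re}\varphi}1\,dm$. □

**3.2. Twisted correlations.** For $H,V\in L^8(\mu)$, consider
$$\mathcal C(\varphi;H,V)=\int_0^\infty\!\!\int H\,e^{-\varphi_t}\,V\circ f^t\,d\mu\,dt.$$
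Put
$$\hat H(\omega)=e^{-W}\!\int_0^Re^{\varphi_u(\pi\omega)}H(f^u\pi\omega)\,du,\qquad\check V(\omega)=e^{W}\!\int_0^Re^{-\varphi_u(\pi\omega)}V(f^u\pi\omega)\,du.$$
We have
$$|\hat H|\le Ce^{C|\varphi|R}R^{7/8}\Big(\int_0^R|H(f^u\pi\omega)|^8du\Big)^{1/8}.$$
Hence $\|\hat H\|_4\le C\|H\|_8$ for small $\varphi$, and the same holds for $\check V$.

Apply (T2) and split the time integral according to the number $k$ of returns. This gives
$$\bar R\,\mathcal C(\varphi;H,V)=c_0+\sum_{k\ge1}c_k,\qquad c_k=\int\hat H\,e^{-\Phi_k^+}\,\check V\circ\sigma^k\,dm.\tag{3.2}$$
Here $c_0$ is the integral of $e^{\varphi_u-\varphi_v}H(f^u\pi\omega)V(f^v\pi\omega)$ over $0\le u\le v<R(\omega)$ and over $\omega$. It is finite for small $\varphi$. By (3.1), all sums and integrals in (3.2) converge absolutely if $\Lambda(3\operatorname{Re}\varphi)<1$.

Call a function $P\ge0$ on $\Omega$ *moderate* if $\int P^pd\mu<\infty$ for some $p>0$. Sums and products of moderate functions are moderate. So is $\sum_{i\ge0}e^{-\varepsilon i}P\circ f^{-i}$ for every $\varepsilon>0$, because $u\mapsto u^p$ is subadditive for $p\le1$.

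**Lemma 2.** *If $\varphi\in\mathcal V$ is real and $\bar\varphi>0$, then $\sup_{n\ge0}\exp(-\varphi_n\circ f^{-n})$ is moderate.*

*Proof.* For small $p>0$ we have $\Lambda(3p\varphi)<1$, so $\mathcal C(p\varphi;1,1)<\infty$. Since $\dot\varphi$ is bounded, $\sum_n\int e^{-p\varphi_n}d\mu<\infty$. This sum dominates the $p$th moment of the supremum. □

## §4. Local structure of the measure

In this section $B_0(x,r)$ is a Euclidean ball of $\mathbb R^D$, $x_n=f^{-n}x$, and $e(x)$ is a unit vector of $E^u(x)$. Let $J^u$ be the expansion factor of $f$ along unstable curves. For flows we choose the unit of time so that $f$ is ergodic.

We use two standard facts; see [BaP07] for the first and [LY85, §3.1 and Corollary 6.1.4] for the second. They apply here because, near $\Omega$, the system agrees with a system on a sphere.

(U1) There is $\lambda_0>0$ with the following property for a.e. $x$. For every compact arc $\gamma$ of the unstable curve $W^u(x)$, the length of $f^{-n}\gamma$ and the oscillation of its tangent direction are $\mathcal O(e^{-\lambda_0n})$. Both components of $W^u(x_n)\setminus\{x_n\}$ have length at least $e^{-o(n)}$.

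(U2) There is a sequence of successively coarser measurable partitions subordinate to $W^u$ such that, for a.e. $x$, every compact arc of $W^u(x)$ eventually lies in the element containing $x$. The conditional density on this element, with respect to length, is proportional to the positive function
$$\Delta(x,y)=\prod_{i\ge1}\frac{J^u(f^{-i}x)}{J^u(f^{-i}y)}.$$
In particular, $W^u(x)\subset\Omega$.

**4.1. Size of the hyperbolicity constants.** Fix $0<\lambda<\min\{\lambda_0,\lambda^u/2\}$. Put $a_n(x)=|Df^{-n}(x)e(x)|$. Let $Q_n(x)$ be the norm of the map $\mathbb R^D/E^u(x_n)\to\mathbb R^D/E^u(x)$ induced by $Df^n$. Let $q=1$ for maps and $q=|X\wedge e|$ for flows. Define
$$K_0=\sup_{n\ge0}\max\{e^{2\lambda n}a_n,\ e^{-\lambda n}Q_n\},\qquad K(x)=\frac1{q(x)}+\sup_{i\ge0}e^{-\lambda i}K_0(x_i)^2.$$

**Lemma 3.** *The function $K$ is moderate.*

*Proof.* It suffices to treat $K_0$ and $1/q$. Fix $\lambda_1\in(2\lambda,\lambda^u)$. Lemma 2 gives a moderate $P\ge1$ such that, for all $n\ge0$,
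$$e^{-j_n(x_n)}\le P(x)e^{-\lambda_1n},\qquad e^{-\tau_n^0(x_n)}\le P(x).\tag{4.1}$$
For maps the left-hand sides are $a_n$ and $Q_n$, and the proof is complete.

For flows, $|X(f^u\pi\omega)|\ge ce^{-CR(\omega)}$ when $0\le u<R(\omega)$. So $1/|X|$ is moderate by (T1) and (T2).

Let $Y(x)\in E(x)$ be orthogonal to $X(x)$ and have length $1/|X(x)|$. The line $E^u$ is spanned by a vector $Y+\kappa X$, and $1/q=|Y+\kappa X|$. We have
$$Df(x)Y(x)=\pm e^{j_1(x)}Y(fx)+\mathcal O(|X(x)|^{-2})X(fx).$$
Therefore $|\kappa(fx)|\le e^{-j_1(x)}\big(|\kappa(x)|+C|X(x)|^{-2}\big)$. Iterating, and noting that $e^{-j_n(x_n)}\kappa(x_n)\to0$ in measure, we get
$$|\kappa(x)|\le CP(x)\sum_{i\ge1}e^{-\lambda_1i}|X(x_i)|^{-2}.$$
Hence $1/q$ is moderate.

Comparison of areas gives $a_n(x)=e^{-j_n(x_n)}q(x)/q(x_n)$. By (4.1), $\sup_ne^{2\lambda n}a_n$ is moderate.

Finally, in orthonormal frames adapted to the line $E/E^u$, the action of $Df$ on $\mathbb R^3/E^u$ is triangular. Its diagonal entries have absolute values $q(fx)/q(x)$ and $e^{-\tau_1^0(x)}$, and its third entry is bounded. Multiplying these matrices, we obtain
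$$Q_n(x)\le P(x)+C\sum_{i=0}^n\frac{P(x_{i+1})}{q(x_i)}.$$
Thus $\sup_ne^{-\lambda n}Q_n$ is moderate too. □

**Lemma 4.** *There is $\alpha\in(0,1)$ such that the following holds for $x,y$ in a set of full measure.*

(a) *If $K(x),K(y)\le M$, then*
$$\angle(E^u(x),E^u(y))\le CM^2|x-y|^\alpha,\qquad\angle(E(x),E(y))\le CM^3|x-y|^\alpha.$$

(b) *A unit speed parametrization $\gamma$ of $W^u(x)$ with $\gamma(0)=x$ is defined for $|s|\le cK(x)^{-3}$, and for such $s$*
$$|\gamma'(s)-\gamma'(0)|+|\ln\Delta(x,\gamma(s))|\le CK(x)^2|s|.$$

*Proof.* (a) The sine of the first angle is the norm of $e(y)$ in $\mathbb R^D/E^u(x)$. For every $n$ it is at most
$$Q_n(x)\,|Df^{-n}(x)e(y)|\le Me^{\lambda n}\big(Me^{-2\lambda n}+C^n|x-y|\big).$$
Choose $n$ so that $e^{-2\lambda n}$ and $C^n|x-y|$ are comparable. This proves the first bound. For flows the unit normal to $E$ is $(X\wedge e)/q$, which gives the second.

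(b) It suffices to consider $s>0$. Write $K=K(x)$. Let $d_i(s)$ be the distance between $x_i$ and $f^{-i}\gamma(s)$, and let $\vartheta_i(s)$ be the angle between the tangent lines to $W^u(x_i)$ at these points. By (U1), the function
$$\Xi(s)=\sup_{i\ge0}e^{\lambda i}(d_i(s)+\vartheta_i(s))$$
is continuous, and $\Xi(0)=0$.

Suppose that $\Xi\le\delta$ on $[0,s]$, where $\delta$ is below a small constant. The values of $\ln J^u$ at the two $i$th preimages differ by at most $C(d_i+\vartheta_i)$, and these bounds sum to at most $C\delta$. Consequently,
$$d_i(s)\le\operatorname{length}\big(f^{-i}\gamma[0,s]\big)\le2s\,a_i(x)\le2Ks\,e^{-2\lambda i}.\tag{4.2}$$

Orient the vectors $e(x_i)$ consistently. Write the tangent direction at $f^{-i}\gamma(s)$ as $e(x_i)+p_i$ with $p_i\perp e(x_i)$. Applying $Df$ and normalizing, we find
$$p_{i-1}=N_ip_i+\mathcal O(|p_i|^2+d_i),$$
where $N_i$ is the action of $Df(x_i)$ on the quotient by $E^u$, divided by $J^u(x_i)$. For $k\ge i$,
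$$\|N_{i+1}\cdots N_k\|=a_{k-i}(x_i)Q_{k-i}(x_i)\le K_0(x_i)^2\le Ke^{\lambda i}.$$
Since $p_k\to0$, the recursion and (4.2) yield
$$|p_i|\le CKe^{\lambda i}\sum_{k>i}(|p_k|^2+d_k)\le CKe^{-\lambda i}(\delta^2+Ks).$$
Hence $\Xi(s)\le C_1K(\delta^2+Ks)$ for a fixed constant $C_1$.

Given $s_0\le cK^{-3}$ in the domain of $\gamma$, take $\delta=4C_1K^2s_0$. For $s\le s_0$, the assumption $\Xi\le\delta$ on $[0,s]$ then implies $\Xi(s)\le\delta/2$. By continuity, $\Xi\le\delta$ on all of $[0,s_0]$, and the stated estimates follow.

If the branch of $W^u(x)$ had length at most $cK^{-3}$, its preimages would be exponentially short by (4.2). This contradicts (U1). □

**4.2. Measures of small ellipsoids.** We need a covering inequality. For any finite measure $\mu^\sharp$ and any $r_1\ge r_2>0$,
$$\int\frac{\mu^\sharp(B_0(x,r_1))}{\mu(B_0(x,r_2))}\,d\mu(x)\le C\Big(\frac{r_1}{r_2}\Big)^D\mu^\sharp(\mathbb R^D).\tag{4.3}$$
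Indeed, the integral of $1/\mu(B_0(x,r_2))$ over a set of diameter less than $r_2$ is at most $1$. A ball of radius $r_1$ is covered by $C(r_1/r_2)^D$ such sets, and (4.3) follows by the Fubini theorem.

**Proposition 1.** *Fix $C_0>1$. There is $c>0$ such that, for each small $r$, the following holds for all $x$ outside a set of measure at most $r^c$. Let $\mathcal E_1,\mathcal E_2$ be open ellipsoids centered at $0$, lying between $B_0(0,r/C_0)$ and $B_0(0,C_0r)$, and having the same image in $\mathbb R^D/E(x)$. Then*
$$\frac{\mu(x+\mathcal E_1)}{\operatorname{vol}\mathcal E_1}\le(1+r^c)\,\frac{\mu(x+(1+r^c)\mathcal E_2)}{\operatorname{vol}\mathcal E_2}.\tag{4.4}$$

*Proof. Step 1: choice of centers.* Take $p\le1$ with $\int K^pd\mu<\infty$. Put
$$b=\alpha/10,\qquad\varepsilon=pb/20,\qquad r_1=r^{1-2\varepsilon},$$
$$G=\{K\le r^{-b}\},\qquad\mu^\sharp=\mu|_{\Omega\setminus G}+r^b\mu.$$
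The mass of $\mu^\sharp$ is at most $Cr^{20\varepsilon}$. By (4.3) and the Markov inequality, outside a set of measure $Cr^{p\varepsilon}$ we have
$$K(x)\le r^{-\varepsilon},\qquad\mu^\sharp(B_0(x,r_1))\le r^{10\varepsilon}\mu(B_0(x,r/C_0)).\tag{4.5}$$
Fix such an $x$. Write $e=e(x)$, $E=E(x)$, and $\|g\|_r=\|g\|_\infty+r\operatorname{Lip}g$.

*Step 2: translations along $e$.* Let $\tilde\mu$ be the lift of $\mu$ to the set of pairs $(y,v)$ with $v=\pm e(y)$, each sign having weight one. Let $U_s(y,v)=(y',v')$ be the result of moving a signed length $s$ along the oriented unstable curve. For a measurable set $A$ on which $U_s$ is defined,
$$\tilde\mu(U_sA)=\int_A\Delta(y,y')\,d\tilde\mu.\tag{4.6}$$
Indeed, $U_s$ preserves length. So (4.6) holds on the part of $A$ where $y$ and $y'$ share an element of the $n$th partition in (U2). These parts increase to $A$.

Take $A=\{(y,v):y\in G\cap B_0(x,r_1),\ v\cdot e>0\}$ and $|s|\le r_1$. By Lemma 4, $U_s$ is defined on $A$, and there
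$$|y'-y-se|\le Cr^{-2b}r_1^{1+\alpha}\le r^{1+b},\qquad|\Delta(y,y')-1|\le r^b,\qquad v'\cdot e>0.$$
The last inequality shows that $U_sA$ contains at most one pair over each point. Thus, for $g\ge0$ supported in $B_0(x,r_1)$, formula (4.6) gives
$$\int g(y-se)\,d\mu\ge\int_Ag(y'-se)\Delta(y,y')\,d\tilde\mu\ge\int g\,d\mu-C\|g\|_r\,\mu^\sharp(B_0(x,r_1)).$$
If the translate of $g$ is also supported in that ball, the two functions can be interchanged, and the bound becomes two-sided.

*Step 3: translations along $E$.* For flows, $\mu$ is invariant under $f^t$, and
$$|f^ty-y-tX(x)|\le Cr_1^2\le r^{1+b}\qquad(y\in B_0(x,r_1),\ |t|\le r_1).$$
So the same bound holds for translation by $tX(x)$, as long as the supports stay in $B_0(x,r_1)$. A vector $v\in E$ of length $\mathcal O(r)$ equals $se+tX(x)$ with $|s|,|t|\le Cr/q(x)=o(r_1)$.

Split $g$ into its positive and negative parts and use (4.5). For both maps and flows we obtain
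$$\Big|\int\big(g(y+v)-g(y)\big)d\mu(y)\Big|\le C\|g\|_r\,r^{10\varepsilon}\mu(B_0(x,r/C_0))\tag{4.7}$$
whenever $v\in E$, $|v|=\mathcal O(r)$, and $g$ is supported within distance $\mathcal O(r)$ of $x$.

*Step 4: comparison of the ellipsoids.* Let $\|\cdot\|_{(i)}$ be the norm with unit ball $\mathcal E_i$. Choose a linear isometry from $\|\cdot\|_{(2)}$ to $\|\cdot\|_{(1)}$ that preserves $E$. The two quotient norms coincide, so after a change of sign this map preserves every hyperplane parallel to $E$. It multiplies volume in these hyperplanes by $J=\operatorname{vol}\mathcal E_1/\operatorname{vol}\mathcal E_2$.

Fix $c<p\varepsilon$. Let $g_i(y)=F(\|y-x\|_{(i)})$, where $F$ equals $1$ on $[0,1]$, vanishes on $[1+r^c,\infty)$, and is linear in between. Then $g=g_1-Jg_2$ has zero integral over every hyperplane parallel to $E$, and $\|g\|_r\le Cr^{-c}$.

Choose $g_0$ supported within distance $\mathcal O(r)$ of $x$, with $\|g_0\|_r\le C$ and
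$$\int_Eg_0(y-v)\,dv=r^{D-1}\qquad(y\in\operatorname{supp}g).$$
A bump function along $E$ times a cutoff across $E$ will do. Then
$$r^{D-1}\int g\,d\mu=\int_E\int\big[g(y)g_0(y-v)-g(y+v)g_0(y)\big]\,d\mu(y)\,dv,$$
because the second product has zero integral in $v$. Only $|v|=\mathcal O(r)$ contributes, and the second product is a translate of the first. By (4.7),
$$\Big|\int g\,d\mu\Big|\le Cr^{9\varepsilon}\mu(x+\mathcal E_2).$$
Since $\mu(x+\mathcal E_1)\le\int g_1d\mu$ and $\int g_2\,d\mu\le\mu(x+(1+r^c)\mathcal E_2)$, this proves (4.4). □

**4.3. The scaling relation.** We return to the metric $\rho$ and put
$$I(x,\ell)=-\ln\mu(B(x,e^{-\ell})),\qquad\ell\in\mathbb R.$$
This function is nonnegative and nondecreasing in $\ell$. By (4.3),
$$\int e^{I(x,\ell)}d\mu(x)\le Ce^{D\ell}\qquad(\ell\ge0).\tag{4.8}$$

Let $\mathcal E_x=\{v:|D\Theta(x)v|<1\}$. Define $\tau_t(x)$ by requiring that $\mathcal E_x$ and
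$$\mathcal E_{x,t}=e^{-\tau_t(x)}Df^t(x)^{-1}\mathcal E_{f^tx}$$
have the same image in $\mathbb R^D/E(x)$. Define $\psi_t(x)$ by $\operatorname{vol}\mathcal E_{x,t}=e^{-\psi_t(x)}\operatorname{vol}\mathcal E_x$.

When $\Theta$ is the identity, these cocycles are $\tau^0_t$ and $\psi^0_t=j_t+(D-1)\tau_t^0$. In general they differ from $\tau^0$ and $\psi^0$ by coboundaries of Lipschitz functions of $(x,E(x))$. Their means are therefore
$$\bar\tau=|\lambda^s|,\qquad\bar\psi=d\,|\lambda^s|.\tag{4.9}$$

**Proposition 2.** *Put $S_h(x,\ell)=I(f^hx,\ell+\tau_h(x))-\psi_h(x)-I(x,\ell)$. Uniformly over times $h\in[0,1]$,*
$$\int_T^{T+1}\!\!\int\min\{1,|S_h(x,\ell)|\}\,d\mu\,d\ell\le Ce^{-cT}\qquad(T\ge0).$$

*Proof.* Let $r=e^{-\ell}$. Within $\Omega$, the ball $B(x,r)$ lies between the two sets $x+(1\pm Cr)r\mathcal E_x$. Likewise, $f^{-h}B(f^hx,re^{-\tau_h(x)})$ lies between the two sets $x+(1\pm Cr)r\mathcal E_{x,h}$.

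Apply Proposition 1 in both directions and use the invariance of $\mu$. For large $T$, for $\ell\in[T,T+1]$, and with $\delta=e^{-cT}$, we get
$$I(x,\ell-\delta)-\delta\le I(f^hx,\ell+\tau_h(x))-\psi_h(x)\le I(x,\ell+\delta)+\delta$$
outside a set of $x$ of measure at most $\delta$. Where this holds,
$$|S_h|\le I(x,\ell+\delta)-I(x,\ell-\delta)+\delta.$$
By monotonicity, the integral of the right-hand side over $\ell\in[T,T+1]$ is at most $2\delta I(x,T+2)+\delta$. By (4.8), its mean is at most $C\delta(T+1)$. □

## §5. Continuation of the Mellin transform

For $\zeta=(z,\beta)\in\mathbb C^2$, write $|\zeta|=\max\{|z|,|\beta|\}$ and
$$\mathcal Z(\zeta)=\int_0^1\!\!\int\mu(B(x,r))^z\,r^{\beta-1}\,d\mu\,dr=\int Z\,d\mu,\qquad Z(x)=\int_0^\infty e^{-zI(x,\ell)-\beta\ell}d\ell.$$
For real $z,\beta>0$ the function $Z$ is bounded. Put
$$\varphi=z\psi+\beta\tau,\qquad\varphi^0=z\psi^0+\beta\tau^0\in\mathcal V,\qquad\Lambda(\zeta)=\Lambda(\varphi^0).$$
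By Lemma 1 and (4.9),
$$\Lambda(\zeta)=1-\bar R|\lambda^s|(zd+\beta)+\mathcal O(|\zeta|^2).\tag{5.1}$$

**Proposition 3.** *There is a function $\mathcal G$, holomorphic near $0\in\mathbb C^2$, such that $\mathcal G(0)=\bar R|\lambda^s|$ and $\mathcal Z=\mathcal G/(1-\Lambda)$ for small real $z,\beta>0$.*

The proof needs two lemmas. Call a function $g$ *almost Hölder* if for each $\delta\in(0,1)$ there is a set of measure at least $1-C\delta^c$ on which
$$|x-y|\le\delta\quad\Longrightarrow\quad|g(x)-g(y)|\le C\delta^c.$$
By Lemmas 3 and 4(a), every Lipschitz function of $(x,E(x))$ is almost Hölder.

A family of functions indexed by small $\zeta$ is *admissible* if it is a bounded holomorphic map into $L^8(\mu)$ and is almost Hölder uniformly in $\zeta$.

**Lemma 5.** *If $H$ and $V$ are admissible, then $(1-\Lambda(\zeta))\,\mathcal C(\varphi^0;H,V)$ extends from small real $z,\beta>0$ to a holomorphic function near $0$. Its value at $0$ is $\bar R\int H\,d\mu\int V\,d\mu$, where $H$ and $V$ are taken at $\zeta=0$.*

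*Proof.* We use (3.2) for the cocycle $\varphi^0$. First we approximate $\hat H$ by functions of finitely many coordinates.

Let $\omega,\omega'$ be random sequences with distribution $m$ that agree for $|i|\le n$ and are conditionally independent given those coordinates. Denote their return times by $R,R'$, and put $x^u=f^u\pi\omega$ and $y^u=f^u\pi\omega'$. Let $\mathsf Q$ be the finite measure $d\mathsf P\,du$ on $\{0\le u<\min(R,R')\}$. By (T2), its images under $x^u$ and $y^u$ are at most $\bar R\mu$.

We have $|x^u-y^u|\le Ce^{Cu}\theta^n$. By (T1), this distance is $\mathcal O(e^{-cn})$ outside a set of $\mathsf Q$-measure $\mathcal O(e^{-cn})$. The same then holds for $g(x^u)-g(y^u)$ if $g$ is almost Hölder. If also $g\in L^8$, it follows that
$$\|g(x^u)-g(y^u)\|_{L^2(\mathsf Q)}\le Ce^{-cn}.\tag{5.2}$$
In particular, $S=\int_0^{\min(R,R')}|\dot\varphi^0(x^u)-\dot\varphi^0(y^u)|\,du$ has mean $\mathcal O(e^{-cn})$.

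The weights $e^{\varphi_u^0-W}$ in $\hat H(\omega)$ and $\hat H(\omega')$ are bounded by $Ce^{C|\zeta|R}$. They differ by at most $Ce^{C|\zeta|R}\min\{1,S+\theta^n\}$. Moreover, $|R-R'|\le C\theta^n$. These bounds, (5.2) for $g=H$, and the Hölder inequality give
$$\mathsf E|\hat H(\omega)-\hat H(\omega')|\le Ce^{-cn}.$$

Thus the conditional expectation of $\hat H$ given the coordinates $|i|\le n$ is exponentially close to $\hat H$ in $L^1$. Both are bounded in $L^4$, so they are exponentially close in $L^3$. Truncating at height $e^n$, and treating $\check V$ in the same way, we obtain functions $h_n,v_n$ of these coordinates such that
$$|h_n|,|v_n|\le e^n,\qquad\|\hat H-h_n\|_3+\|\check V-v_n\|_3\le Ce^{-cn}.$$

For $k\ge n$, the second bound in (3.1) and the duality between $\mathcal L_0$ and the shift now give
$$c_k=\int\mathcal L_{\varphi^0}^{\,k-n}\mathcal L_0^n(h_n\circ\sigma^n)\cdot e^{-\Phi_n^+}\,v_n\circ\sigma^n\,dm+\mathcal O(e^{-cn+C|\zeta|k}).\tag{5.3}$$
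Here $\|h_n\circ\sigma^n\|_{\mathcal B}\le Ce^{Cn}$. Use (5.3) for $k$ and $k+1$ with the same $n$. The first bound in (3.1) yields
$$|c_{k+1}-\Lambda c_k|\le C\theta^{k-n}e^{Cn}+Ce^{-cn+C|\zeta|k}.$$
Take $n=\lfloor\kappa k\rfloor$ with a small $\kappa>0$, and then take $|\zeta|$ small. The right-hand side decays exponentially in $k$, uniformly in $\zeta$. Each $c_k$ is holomorphic, so the identity
$$(1-\Lambda)\sum_{k\ge1}c_k=c_1+\sum_{k\ge1}(c_{k+1}-\Lambda c_k)$$
provides the extension.

At $\zeta=0$ the right-hand side is $\lim c_k$. By (5.3), this limit equals
$$\int\hat H\,dm\int\check V\,dm=\bar R^2\int H\,d\mu\int V\,d\mu.$$
Division by $\bar R$, as in (3.2), completes the proof. □

Let $Z_T$ be the integral defining $Z$, with upper limit $T$ in place of $\infty$. For times $h\in[0,1]$ put
$$H_T^h(x)=e^{\varphi_h(x)}Z_{T+\tau_h(x)}(f^hx)-Z_T(x).$$

**Lemma 6.** *For small $\zeta$, the limit $H^h=\lim_{T\to\infty}H_T^h$ exists in $L^8(\mu)$. It is holomorphic in $\zeta$ and bounded uniformly in $h$. The family $H=H^1$ is admissible and equals $\tau_1$ at $\zeta=0$.*

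*Proof.* For a.e. $T$,
$$\partial_TH_T^h(x)=e^{-zI(x,T)-\beta T}\big(e^{-zS_h(x,T)}-1\big).$$
The absolute value is at most
$$C\min\{1,|S_h(x,T)|\}\,\exp\big(|\zeta|\,(I(x,T)+I(f^hx,T+C)+T)\big).$$
For $|\zeta|\le1/32$, the exponential has $L^{16}(\mu)$-norm at most $Ce^{C|\zeta|T}$, by (4.8). Proposition 2 and the Hölder inequality show that, for small $\zeta$, the limit exists and
$$\|H^h-H_T^h\|_8\le Ce^{-cT}.\tag{5.4}$$
Each $H_T^h$ is a bounded holomorphic map into $L^8$, again by (4.8). Hence so is the limit. At $\zeta=0$ we have $H_T^h=\tau_h$.

It remains to prove that $H$ is almost Hölder. By (5.4), (4.8), and Lemma 3, outside a set of measure $Ce^{-cT}$ we have
$$|H-H^1_T|\le e^{-cT},\qquad K(x)\le e^T,\qquad\max\{I(x,T),\,I(fx,T+C)\}\le(D+1)T.$$
Let $x,y$ be two such points with $|x-y|\le\delta$. By Lemma 4(a), the values of $\tau_1$ and $\psi_1$ at them differ by at most $Ce^{3T}\delta^\alpha$. The function $u\mapsto u^z$ has Lipschitz constant at most $e^{CT}$ on $[e^{-(D+1)T},1]$. Also,
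$$\int_0^\infty|\mu(B(x,r))-\mu(B(y,r))|\,dr\le\rho(x,y),$$
and the same holds for $fx,fy$. Therefore
$$|H_T^1(x)-H_T^1(y)|\le Ce^{CT}\delta^\alpha.$$
Now take $T$ to be a small multiple of $\ln(1/\delta)$. □

*Proof of Proposition 3.* Let $z,\beta>0$ be small. Then $H^h=e^{\varphi_h}Z\circ f^h-Z$. Put
$$Z^*=\int_0^1e^{\varphi_h}Z\circ f^h\,dh=Z+\int_0^1H^hdh.$$
For maps, $Z^*=Z$. In both cases $\int(Z^*-Z)\,d\mu$ extends holomorphically to a neighborhood of $0$.

The cocycle property gives
$$e^{\varphi_t}Z^*\circ f^t-Z^*=\int_0^te^{\varphi_u}H\circ f^u\,du.$$
Multiplying by $e^{-\varphi_t}$ and integrating, we get
$$\int Z^*d\mu-\int e^{-\varphi_t}Z^*d\mu=\int_0^t\!\!\int e^{-\varphi_{t-u}}H\,d\mu\,du.$$

Write $\varphi_t=\varphi_t^0+g\circ f^t-g$, where $g$ is linear in $\zeta$ and is a Lipschitz function of $(x,E(x))$. By (5.1) and (3.2), $\mathcal C(\varphi^0;1,1)<\infty$. Since $Z^*$ is bounded, the second term on the left tends to zero along a sequence $t\to\infty$. We conclude that
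$$\mathcal Z(\zeta)=\mathcal C(\varphi^0;He^g,e^{-g})+(\text{a function holomorphic near }0).$$
For maps, the last summand is the correction $-\int H\,d\mu$ for time zero.

The families $He^g$ and $e^{-g}$ are admissible, and at $\zeta=0$ they equal $\tau_1$ and $1$. Lemma 5 and (4.9) finish the proof. □

## §6. Properties of the estimator

**6.1. The leading pole.** Choose $\varepsilon_0>0$ so that $\mathcal G$ is holomorphic and has no zeros for $|\zeta|<\varepsilon_0$. By (5.1), we can decrease $\varepsilon_0$ so that, for all small $\beta$, the function $1-\Lambda(\cdot,\beta)$ has exactly one zero $z(\beta)$ in $|z|<\varepsilon_0$. This zero is simple, it is real for real $\beta$, and
$$z(\beta)=-\beta/d+\mathcal O(\beta^2).\tag{6.1}$$

We use Landau's theorem: the abscissa of convergence of the Laplace transform of a positive measure is a singular point of the transform [Wi41].

Fix a small $z_1\in(0,\min\{\varepsilon_0,1/4\})$. Since $d>1$, formula (5.1) gives $\Lambda(z_1,\beta)<1$ for $-z_1\le\beta\le0$. Landau's theorem in the variable $\beta$ yields
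$$\mathcal Z(z_1,-z_1)<\infty.\tag{6.2}$$
Hence the integral $\mathcal Z$ is holomorphic for $\operatorname{Re}z>z_1$, $\operatorname{Re}\beta>-z_1$. By uniqueness, it equals $\mathcal G/(1-\Lambda)$ in the part of this region where $|\zeta|<\varepsilon_0$.

From now on $\beta$ is real, and $|\beta|$ is small compared with $z_1$. Let $M_\beta$ be the image under $I$ of the measure $e^{-\beta\ell}d\mu\,d\ell$ on $\Omega\times(0,\infty)$, so that
$$\mathcal Z(z,\beta)=\int e^{-zs}dM_\beta(s).$$
Landau's theorem in the variable $z$ shows that the abscissa of convergence is $z(\beta)$. Let $\varkappa(\beta)>0$ be the residue there. By Proposition 3 and (5.1), $\varkappa(0)=1/d$.

The function $\mathcal Z(z,\beta)-\varkappa(\beta)/(z-z(\beta))$ is holomorphic on
$$\{\operatorname{Re}z>z(\beta)\}\cup\{|z|<\varepsilon_0\}.$$
This open set contains the closed disk with center $1$ and radius $1-z(\beta)$, and hence a slightly larger disk. The Cauchy inequalities for the Taylor coefficients at $z=1$ give
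$$\int\frac{s^Le^{-s}}{L!}\,dM_\beta(s)=\varkappa(\beta)\,(1-z(\beta))^{-L-1}\big(1+\mathcal O(\theta^L)\big).\tag{6.3}$$
Other singularities on or near the line $\operatorname{Re}z=z(\beta)$, which produce the logarithmic oscillations, lie outside this disk. This is the reason for the choice of $w_L$.

**6.2. Identification of the statentropy.** For large $s$ we have $\nu(e^{-s},\cdot)\le1$ on $\Omega$, and
$$M_\beta((s,\infty))=\int\!\!\int_0^{\nu(e^{-s},x)}r^{\beta-1}dr\,d\mu,\qquad M_\beta([0,s])=\int\!\!\int_{\nu(e^{-s},x)}^1r^{\beta-1}dr\,d\mu.\tag{6.4}$$

For $\beta=0$ we have $z\mathcal Z(z,0)\to1/d$ as $z\to0+$. Karamata's Tauberian theorem gives $M_0([0,s])\sim s/d$, that is, $\eta(0)=d$.

Let $\beta\ne0$. Put
$$b=1-z(\beta),\qquad d\tilde M=e^{-z(\beta)s}dM_\beta,\qquad g_L(s)=\frac{b^{L+1}s^Le^{-bs}}{L!}.$$
Then $\int e^{-\varepsilon s}d\tilde M<\infty$ for every $\varepsilon>0$, and $\int g_L\,d\tilde M\to\varkappa(\beta)$ by (6.3).

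Since $L!\ge(L/e)^L$, we have $g_L(s)\le b\,e^{-L(v-1-\ln v)}$, where $v=bs/L$. Thus $g_L\le b$ everywhere, and $g_L(s)\le b\,e^{-c(\delta)(s+L)}$ when $|v-1|>\delta$. It follows that, for every $\delta>0$, the mass $\tilde M((s,(1+\delta)s])$ is bounded below by a positive constant for large $s$.

Combining this with the preceding integrability bound, we get
$$M_\beta((s,\infty))=e^{(z(\beta)+o(1))s}\quad(\beta>0),\qquad M_\beta([0,s])=e^{(z(\beta)+o(1))s}\quad(\beta<0).$$
By (6.4), the statentropy exists and
$$\eta(\beta)=-\beta/z(\beta).\tag{6.5}$$

Finally, for real $z>z(\beta)$ the integral $Z(x)$ is finite a.e. Since $I$ is monotone, $zI(x,\ell)+\beta\ell$ is then bounded below for $\ell\ge0$. Let $z\downarrow z(\beta)$, and then let $\beta\to0$ from either side. By (6.1), $I(x,\ell)/\ell\to d$ a.e. Thus $\mu$ is exact dimensional and $\dim_H\mu=d$.

**6.3. Proof of Theorem 1.** Only (1.4) remains to be proved.

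The left-hand side of (6.3) is the integral (1.1) for $\mu'=\mu$, with the lower limit $e^{-2L}$ replaced by $0$. We have $w_L(u)\le(1-z_1)^{-L}u^{z_1}$. By (6.2), the difference between the two integrals is at most
$$(1-z_1)^{-L}e^{-2L(z_1+\beta)}\mathcal Z(z_1,-z_1)\le Ce^{-L(2z_1/3-2|\beta|)}.$$
So, if $\beta_0$ is small enough,
$$A_L(\beta,\mu)=\varkappa(\beta)(1-z(\beta))^{-L-1}\big(1+\mathcal O(\theta^L)\big).\tag{6.6}$$

Now let $(x,x')$ and $(y,y')$ be independent optimal couplings of $\mu$ and $\mu'$. Then
$$\mathsf E\int_0^\infty|\mu(B(x,r))-\mu'(B(x',r))|\,dr\le\mathsf E|\rho(x,y)-\rho(x',y')|\le2\mathsf W(\mu',\mu).$$
Since $|w_L'(u)|\le2^Lu^{-1/2}$, we have $|w_L(u)-w_L(v)|\le2^{L+1}|u-v|^{1/2}$. The Schwarz inequality gives
$$|A_L(\beta,\mu')-A_L(\beta,\mu)|\le2^{L+1}\Big(\int_{e^{-2L}}^1r^{2\beta-2}dr\Big)^{1/2}\big(2\mathsf W(\mu',\mu)\big)^{1/2}\le C2^Le^{(1-2\beta)L}\,\mathsf W(\mu',\mu)^{1/2}.$$
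As $1+\ln2<2$, for small $\beta_0$ this and (6.6) imply
$$A_L(\beta,\mu')=\varkappa(\beta)(1-z(\beta))^{-L-1}\Big(1+\mathcal O\big(\theta^L+e^{2L}\mathsf W(\mu',\mu)^{1/2}\big)\Big).$$

Suppose that the error term is below a small constant. Then substitution in (1.2) gives (1.4), by (6.5) and the equality $\varkappa(0)=1/d$. Otherwise (1.4) is trivial, since the estimator and $\eta(\beta)$ both lie in $[1,4]$. □

**6.4. Proof of Theorem 2.** Let $\mu_n^0$ be the empirical measure of $\xi_1,\dots,\xi_n$. Take a partition of unity $\{g_i\}$ on $\Omega$ consisting of at most $C\delta^{-3}$ functions, with supports of diameter at most $C\delta$ and Lipschitz constants at most $C/\delta$. Then
$$\mathsf W(\mu_n^0,\mu)\le C\delta+C\sum_i\Big|\int g_i\,d(\mu_n^0-\mu)\Big|.$$

By (1.5) and the Rademacher–Menshov dyadic decomposition, the maximum of the first $n$ centered partial sums of $g_i(\xi_k)$ has $L^2$-norm at most $C\delta^{-1}\sqrt n\ln n$. With $\delta=n^{-1/10}$ we obtain
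$$\Big\|\max_{n/2\le k\le n}\mathsf W(\mu_k^0,\mu)\Big\|_2\le Cn^{-1/10}\ln n.$$

The errors of observation add at most $Cn^{-1/12}$ to the Kantorovich distance. Hence $\mathsf W(\mu_n,\mu)=\mathcal O(n^{-1/12})$ in mean. The same bound holds almost surely, by the Borel–Cantelli lemma along powers of two.

For the choice (1.3), $\theta^L=\mathcal O(n^{-c})$ and $e^{2L}n^{-1/24}=\mathcal O(n^{-1/600})$. Both assertions now follow from (1.4). □

## §7. The Hénon and Lorenz attractors

In this section we prove Theorem 3. Condition (1.5) is obvious for independent points. For trajectories it follows from the exponential decay of correlations of Hölder functions, proved in [BY00] for case (a) and in [AM16] for case (b). It remains to check (T1)–(T3).

In both cases the cited works provide a return map $F=f^R$ on a set $Y$, with a countable Markov partition and an invariant probability that generates $\mu$ as in (T2). The quotient of $F$ along stable curves is a Gibbs–Markov map with full branches, and $R$ has an exponential tail.

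It is enough to prove that each of the four functions $G$ in (T3), viewed on $Y$, satisfies
$$|G(F^ky)-G(F^ky')|\le C\theta^k\tag{7.1}$$
whenever $y$ and $y'$ have the same itinerary at the times $0,\dots,2k$. Indeed, (7.1) identifies the natural extension of $F$ with the two-sided shift, and then it is exactly condition (T3).

**7.1. Young towers and Hénon maps.** For the parameters of [BC91], Benedicks and Young [BY00] construct a tower with exponential tail satisfying axioms (P1)–(P5) of [Yo98]. The following argument applies to every such tower of a plane diffeomorphism.

The set $Y$ has a product structure. Axioms (P3)–(P5) give two estimates.

- For two points on one stable curve, the distance between the $n$th iterates is at most $C\theta^n$. The same bound holds for the difference between the sums of $\ln J^u$ over any time interval beginning at $n$.
- For two points on one unstable curve with separation time $s_0$, and for $n<s_0$, the distance between the $n$th iterates is at most $C\theta^{s_0-n}$. The same bound holds for the difference between the sums of $\ln J^u$ over any interval $[n',n]$ with $n'\ge0$.

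The separation time is at least the sum of the return times along the common part of the two itineraries.

Let $y''$ be the intersection of the stable curve of $y$ with the unstable curve of $y'$. Apply the first estimate to $y,y''$ and the second to $y'',y'$. The $k$th excursion begins at a time at least $k$, and it ends at least $k$ steps before $y''$ and $y'$ separate. This gives (7.1) for the position and for $j_R$.

The return time is constant on the elements of the partition. For the determinant, (7.1) follows by summing the distance estimates over the excursion, because $\ln|\det Df|$ is Lipschitz.

**7.2. The Lorenz equations.** By Tucker's theorem [Tu02], the classical equations have a singular hyperbolic attractor. It carries a unique SRB measure [APPV09]. The field $E$ coincides a.e. with the center-unstable bundle of the dominated splitting. This bundle is Hölder continuous and uniformly transversal to the stable foliation, and the foliation is of class $C^{1+\alpha}$ [AM17].

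We use the following inducing scheme, described in [AMV15, AM16]. The set $Y$ lies in a cross-section that is made of stable curves and is bounded away from the equilibria. In $C^{1+\alpha}$ coordinates $(y_1,y_2)$ on this section, the return map is
$$F(y_1,y_2)=(\bar F(y_1),F_2(y_1,y_2)).$$
It contracts the fibers exponentially, and $\bar F$ is uniformly expanding with full branches. The return time depends only on $y_1$, is bounded below, and has an exponential tail. For the inverse branches $\iota$ of $\bar F$, the functions $\ln|\iota'|$ and $R\circ\iota$ have uniformly bounded Hölder seminorms.

These properties give (7.1) for the position and for $R$. The divergence of the Lorenz field is constant, so $\ln|\det Df^t|=-41t/3$. Hence (7.1) holds for the determinant too.

For $j_R$, let $v(y)$ be the vector of $E(y)$ that is tangent to the section and has first coordinate $1$. The function $g(y)=\ln|X(y)\wedge v(y)|$ is bounded and Hölder. At $t=R(y)$, the map $Df^t(y)$ sends $X(y)$ to $X(Fy)$, and it sends $v(y)$ to $\bar F'(y_1)v(Fy)$ modulo $X(Fy)$. Therefore
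$$j_R(y)=\ln|\bar F'(y_1)|+g(Fy)-g(y).$$
Each term on the right satisfies (7.1). This completes the proof of Theorem 3. □

## References

[AD01] J. Aaronson and M. Denker, *Local limit theorems for partial sums of stationary sequences generated by Gibbs–Markov maps*, Stoch. Dyn. **1** (2001), 193–237.

[AM16] V. Araújo and I. Melbourne, *Exponential decay of correlations for nonuniformly hyperbolic flows with a $C^{1+\alpha}$ stable foliation, including the classical Lorenz attractor*, Ann. Henri Poincaré **17** (2016), 2975–3004.

[AM17] ———, *Existence and smoothness of the stable foliation for sectional hyperbolic attractors*, Bull. London Math. Soc. **49** (2017), 351–367.

[AMV15] V. Araújo, I. Melbourne, and P. Varandas, *Rapid mixing for the Lorenz attractor and statistical limit laws for their time-1 maps*, Comm. Math. Phys. **340** (2015), 901–938.

[APPV09] V. Araújo, M. J. Pacifico, E. R. Pujals, and M. Viana, *Singular-hyperbolic attractors are chaotic*, Trans. Amer. Math. Soc. **361** (2009), 2431–2485.

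[BP84] R. Badii and A. Politi, *Intrinsic oscillations in measuring the fractal dimension*, Phys. Lett. A **104** (1984), 303–305.

[BP85] ———, *Statistical description of chaotic attractors: the dimension function*, J. Statist. Phys. **40** (1985), 725–750.

[BaP07] L. Barreira and Ya. Pesin, *Nonuniform hyperbolicity*, Cambridge Univ. Press, Cambridge, 2007.

[BC91] M. Benedicks and L. Carleson, *The dynamics of the Hénon map*, Ann. of Math. **133** (1991), 73–169.

[BY00] M. Benedicks and L.-S. Young, *Markov extensions and decay of correlations for certain Hénon maps*, Astérisque **261** (2000), 13–56.

[Bo75] R. Bowen, *Equilibrium states and the ergodic theory of Anosov diffeomorphisms*, Lecture Notes in Math., vol. 470, Springer, Berlin, 1975.

[CC13] J.-R. Chazottes and P. Collet, *Poisson approximation for the number of visits to balls in non-uniformly hyperbolic dynamical systems*, Ergodic Theory Dynam. Systems **33** (2013), 49–80.

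[CCS05] J.-R. Chazottes, P. Collet, and B. Schmitt, *Statistical consequences of the Devroye inequality for processes. Applications to a class of non-uniformly hyperbolic dynamical systems*, Nonlinearity **18** (2005), 2341–2364.

[CCP24] A. Cholaquidis, A. Cuevas, and B. Pateiro-López, *On consistent estimation of dimension values*, arXiv:2412.13898.

[GP83] P. Grassberger and I. Procaccia, *Characterization of strange attractors*, Phys. Rev. Lett. **50** (1983), 346–349.

[Ke97] G. Keller, *A new estimator for information dimension with standard errors and confidence intervals*, Stochastic Process. Appl. **71** (1997), 187–206.

[La89] S. P. Lalley, *Renewal theorems in symbolic dynamics, with applications to geodesic flows, noneuclidean tessellations and their fractal limits*, Acta Math. **163** (1989), 1–55.

[LY85] F. Ledrappier and L.-S. Young, *The metric entropy of diffeomorphisms*. I, Ann. of Math. **122** (1985), 509–539.

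[Ser96] R. Serinko, *Ergodic theorems arising in correlation dimension estimation*, J. Statist. Phys. **85** (1996), 25–40.

[Sp26] A. Śpiewak, *On the convergence of the False Nearest Neighbours algorithm*, arXiv:2611.18087.

[Tim06] E. A. Timofeev, *Statistical estimation of measure invariants*, St. Petersburg Math. J. **17** (2006), 527–551.

[Tim10] ———, *Bias of the nonparametric entropy estimator for Markov measures*, Zap. Nauchn. Sem. POMI **384** (2010), 267–290.

[Tu02] W. Tucker, *A rigorous ODE solver and Smale's 14th problem*, Found. Comput. Math. **2** (2002), 53–117.

[Wi41] D. V. Widder, *The Laplace transform*, Princeton Univ. Press, Princeton, NJ, 1941.

[Yo82] L.-S. Young, *Dimension, entropy and Lyapunov exponents*, Ergodic Theory Dynam. Systems **2** (1982), 109–124.

[Yo98] ———, *Statistical properties of dynamical systems with some hyperbolicity*, Ann. of Math. **147** (1998), 585–650.
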